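\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{deff}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\vspace{.1cm}\noindent{\sc Proof.}\ }{\hfill$\Box$\vspace{.3cm}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf Dispersion Formation Control without Estimators:\\ from Local Geometry to Global Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed controllers for the covariance of a swarm rely on consensus estimators that run inside every agent. We prove that no estimator is needed. We consider $n\geq d+1$ anonymous single integrators in $\R^d$, $d\geq 2$, on a fixed connected undirected graph of unknown size and topology. Each velocity is a static function of the relative positions and links within a number of hops that depends only on $d$. With aligned frames, one such law reaches any nonzero target covariance exactly, from every initial configuration outside a null set, at every exponential rate below the algebraic connectivity of the graph. For positive definite targets, a simpler law converges from every locally nondegenerate configuration and uses three hops when all degrees are at least $d$. Both laws rest on a virial identity for logarithmic volumes. This identity also yields configurations in which every agent can read the global covariance from its neighborhood. We use them to reach any positive definite spectrum without a common frame: globally for isotropic targets, and otherwise from any compact set of generic initial configurations if one gain is small enough. Finally, we give lower bounds on the number of hops for laws with natural symmetries.
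\end{abstract}

\section{Introduction}
Many physical systems settle at a definite size although none of their particles measures it. For charges with logarithmic repulsion in a quadratic well, all equilibria have the same moment of inertia. Stieltjes' model for the zeros of Hermite polynomials \cite[Sec.~6.7]{szego} and rotating vortex crystals \cite{aref} are classical instances. In these systems every particle interacts with every other one. Formation control works instead with sparse graphs, and its classical laws fix a shape by assigning a desired displacement, distance or bearing to each edge \cite{oh}. These laws are static, but their edge data must be designed for the team at hand.

A statistical target needs no such data. Belta and Kumar \cite{belta} steer a group through its mean and covariance. Freeman, Yang and Lynch \cite{freeman,yang} regulate these moments distributively, by coupling a gradient law to dynamic consensus estimators. Chen, Bautista Villar, Jayawardhana and Garcia de Marina \cite{chen} introduced \emph{dispersion formation control}, in which the target is the spectrum of the covariance and the agents measure relative positions in aligned frames. Their distributed law runs two estimators in cascade, and they prove its stability by singular perturbation for sufficiently fast estimation. The extensions to higher moments in \cite{liu,chen2} also use estimators. Static local feedback has been studied for continuum swarms \cite{emerick}, where each agent is given the target density around its own location.

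The reason for estimators, spelled out in \cite[Sec.~III]{chen}, is that measurements among neighbors seem to have no direct bearing on a statistic of the whole team. Indeed, whatever an agent sees nearby, distant agents can make the covariance right or wrong. Estimators have a price, however. Those of \cite{chen} must be fast relative to the motion, and their states must sum to zero, a condition that is generally lost when an agent leaves. We ask whether dispersion can be controlled by static feedback, with one law for all agents and all graphs.

We show that it can. The swarm has to choose a suitable subset of the configurations with the desired dispersion, on which local force balances add up to the global covariance. Our results, summarized in Table~\ref{tab}, hold for single integrators on any fixed connected undirected graph with at least $d+1$ vertices.
\begin{enumerate}
\item With aligned frames and a positive definite target, a static law converges to the exact covariance from \emph{every} locally nondegenerate configuration (Theorem~\ref{thm:global}). It has no undesired equilibria, stable or unstable.
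\item A variant that uses more hops accepts singular nonzero targets too, and its decay exponent is at least that of linear consensus on the same graph (Theorem~\ref{thm:exp}).
\item Without aligned frames, a static law rearranges the swarm, at constant covariance, until each agent can read that covariance locally (Proposition~\ref{pro:self}). This gives semi-global control of any positive definite spectrum (Theorem~\ref{thm:free}).
\item One hop is not enough for laws that commute with point reflection. For isotropic targets without aligned frames, the least possible number of hops lies between $d/2$ and $2d+1$ (Theorem~\ref{thm:lower}).
\end{enumerate}
To our knowledge, these are the first laws that regulate the covariance exactly on unknown sparse graphs without internal states.

Several ingredients are borrowed. The scaling argument behind the virial identity is classical \cite{aref}. Functions of simplex volumes serve as discrete entropies in Lagrangian schemes for diffusion \cite{carrillo}. Exact moment identities at equilibria of all-to-all particle systems appear in \cite{liuwang}. Multiplying a gradient by the Laplacian is standard in resource allocation \cite{cherukuri}; here it removes the unknown centroid. The sum of local projectors in Section~\ref{sec:free} comes from manifold learning and affine rigidity \cite{zhang,gortler}, and the lower bounds use indistinguishability in the spirit of \cite{angluin}.

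\begin{table*}
\caption{Distributed laws for dispersion formation control}
\label{tab}
\centering
\begin{tabular}{|c||c|c|c|c|c|c|}
\hline
Law & Internal states & Aligned frames & Hops & Target & Tuning & Convergence\\
\hline\hline
\cite{chen} & Two estimators & Yes & $1$ & $C^*\succ0$ & Fast estimators & Local, exponential\\
\hline
Theorem~\ref{thm:global} & None & Unless $C^*$ is isotropic & $2d+1$ ($3$ if degrees $\geq d$) & $C^*\succ0$ & None & Almost global\\
\hline
Theorem~\ref{thm:exp} & None & Yes & $3d^2+1$ & $0\neq C^*\succeq0$ & None & Almost global, exponential\\
\hline
Theorem~\ref{thm:free} & None & No & $4d+2$ & $C^*\succ0$ & One small gain & Semi-global on a generic set\\
\hline
\end{tabular}
\end{table*}

Section~\ref{sec:pre} fixes the notation and states the problem. Sections~\ref{sec:basic} and~\ref{sec:exp} treat aligned frames, and Section~\ref{sec:free} removes that assumption. Section~\ref{sec:lower} contains the lower bounds.

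\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
Throughout, $d\geq2$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\one$ for the vector of ones. A family of vectors $F_1,\dots,F_n\in\R^d$ is identified with the $n\times d$ matrix $F$ whose rows are the $F_i^\top$. A null set is a set of Lebesgue measure zero.

\subsection{Graph theory}
The agents are the vertices of a graph $\mathcal G=(\mathcal V,\mathcal E)$ with $|\mathcal V|=n$. The neighbors of $i$ form the set $\mathcal N_i$, and $\mathcal B_r(i)$ is the set of vertices at graph distance at most $r$ from $i$.

\begin{assum}\label{as}
The graph $\mathcal G$ is fixed, simple, undirected and connected, and $n\geq d+1$.
\end{assum}

This assumption is in force unless stated otherwise. We denote the Laplacian by $L$ and its smallest positive eigenvalue by $\mu$. Thus $x^\top Lx\geq\mu\|x\|^2$ for $x\perp\one$.

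\subsection{Reference dispersion}
For a configuration $p=(p_1,\dots,p_n)$, set
\[
p_c=\frac1n\sum_i p_i,\qquad z_i=p_i-p_c,\qquad C=\frac1n\sum_i z_iz_i^\top .
\]
Let $\lambda_1\geq\dots\geq\lambda_d$ be the eigenvalues of $C$, and $\lambda_1^*\geq\dots\geq\lambda_d^*$ those of a target $C^*\succeq0$. Following \cite{chen}, $p$ has the \emph{desired dispersion}, written $C\sim C^*$, if all the errors $e_a=\lambda_a-\lambda_a^*$ vanish. The target is \emph{isotropic} if it is a positive multiple of $I_d$.

\subsection{The {\L}ojasiewicz inequality}
\begin{theorem}[\cite{loj}]\label{thm:loj}
Let $\varphi$ be real analytic near $x_0$. There are $\theta\in(0,1)$ and $c>0$ such that $\|\nabla\varphi(x)\|\geq c|\varphi(x)-\varphi(x_0)|^\theta$ near $x_0$.
\end{theorem}

We need the following uniform version of a standard consequence.

\begin{lemma}\label{lem:loj}
Let $\varphi$ be real analytic near a compact set $\mathcal K$, and let $c>0$. There is $m<\infty$ such that every $C^1$ curve $x:[0,T)\to\mathcal K$, $T\leq\infty$, with $\frac{d}{dt}\varphi(x)\leq-c\|\nabla\varphi(x)\|^2$ satisfies $\int_0^T\|\nabla\varphi(x)\|\,dt\leq m$.
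\end{lemma}
\begin{proof}
Cover $\mathcal K$ by finitely many neighborhoods from Theorem~\ref{thm:loj}. This gives a finite set $Y\subset\R$, an exponent $\theta\in(0,1)$ and $c'>0$ with $\|\nabla\varphi\|\geq c'\dist(\varphi,Y)^\theta$ on $\mathcal K$. At times when $\varphi\notin Y$,
\[
\|\nabla\varphi\|\leq\frac{-\dot\varphi}{cc'\dist(\varphi,Y)^{\theta}} .
\]
At almost every other time $\dot\varphi=0$, and so $\nabla\varphi=0$. Since $\varphi(x(t))$ is monotone, we may take for $m$ the integral of $(cc')^{-1}\dist(y,Y)^{-\theta}$ over $[\min_{\mathcal K}\varphi,\max_{\mathcal K}\varphi]$.
\end{proof}

\subsection{Problem formulation}
The agents obey $\dot p_i=u_i$. The \emph{$r$-view} of agent $i$ is the subgraph induced on $\mathcal B_r(i)$, rooted at $i$, with each vertex $j$ labeled by $p_j-p_i$. Isomorphic views are identified, so a view contains no identifiers.

\begin{deff}[Memoryless Law]
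A \emph{memoryless law of radius $r\geq1$} is a map $f$ from a set of $r$-views to $\R^d$. Each agent applies $f$ to its current view to obtain $u_i$. A configuration is \emph{admissible} if $f$ is defined on all its views, and it is a \emph{rest point} if $f$ vanishes on them. The law is \emph{frame-free} if, for every orthogonal $R$, multiplying all labels by $R$ preserves the domain of $f$ and multiplies its value by $R$. It is \emph{odd} if this holds for $R=-I_d$.
\end{deff}

A view may be sensed directly, or relayed without delay by neighbors that know their relative orientations. A frame-free law can be evaluated in any orthonormal frame. Other laws require aligned frames, as in \cite{chen}.

\begin{problem}[Memoryless dispersion control]\label{prob}
Given $C^*$, find a single memoryless law with the following properties on every graph that satisfies Assumption~\ref{as}.
\begin{enumerate}
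\item[(a)] The admissible configurations form an open set with null complement, on which the closed loop is locally Lipschitz.
\item[(b)] Every solution that starts in this set exists for all $t\geq0$ and converges to an admissible configuration with $C\sim C^*$.
\end{enumerate}
\end{problem}

\begin{remark}\label{rem:select}
For $C^*\succ0$, such a law cannot leave every configuration with the desired dispersion at rest. Take any configuration in which some vertex is at distance at least $r$ from $i$. Attach a path of $m$ new agents to that vertex. For large $m$ we can place them with mean $p_c$ and $\sum z_jz_j^\top=(n+m)C^*-nC\succ0$. The enlarged swarm has covariance $C^*$, and the view of $i$ is unchanged. Hence $u_i$ would vanish, and on long paths the law would never move any agent.
\end{remark}

\section{Dispersion control without estimators}\label{sec:basic}

\subsection{Control law}
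In this section $C^*\succ0$. The \emph{patch} $\mathcal P_i$ is the smallest ball $\mathcal B_r(i)$ with at least $d+1$ agents. Its radius is at most $d$, and it equals one if $|\mathcal N_i|\geq d$. Let $\Sigma_i$ consist of the subsets of $\mathcal P_i$ that have $d+1$ elements and contain $i$. For $T=\{j_0,\dots,j_d\}$, put
\[
D_T=\det[\,p_{j_1}-p_{j_0},\dots,p_{j_d}-p_{j_0}].
\]
A configuration is \emph{locally nondegenerate} if $D_T\neq0$ for all $T\in\bigcup_i\Sigma_i$. These configurations form an open set $\Omega$ with null complement, and $C\succ0$ on $\Omega$. On this set we define
\begin{equation}\label{eq:Phi}
\Phi=\sum_{i\in\mathcal V}\frac1{|\Sigma_i|}\sum_{T\in\Sigma_i}\log|D_T|,\qquad F_j=\nabla_{p_j}\Phi .
\end{equation}
Every agent spreads one unit of weight over its simplices. The total weight is therefore $n$, although no agent knows $n$. For $j\in T$, we have $\nabla_{p_j}\log|D_T|=h/\|h\|^2$, where $h$ is the altitude vector from the opposite face of $T$ to $p_j$.

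The control law is
\begin{equation}\label{eq:law}
u_i=-\sum_{j\in\mathcal N_i}\big[(p_i-p_j)-C^*(F_i-F_j)\big].
\end{equation}
The vector $F_j$ depends only on the patches that contain $j$. So \eqref{eq:law} is a memoryless law of radius $2d+1$, with admissible set $\Omega$. It is odd, and it is frame-free if $C^*$ is isotropic.

If all degrees are at least $d$, only three hops are used. Each agent then measures its neighbors and sends each of them the corresponding gradient of its own term in \eqref{eq:Phi}. Each agent $j$ adds up the contributions to $F_j$ and sends the sum to its neighbors. All messages are vectors in $\R^d$, and nothing is stored.

\begin{pro}[Virial Identity]\label{pro:virial}
On $\Omega$,
\begin{equation}\label{eq:virial}
\sum_iF_i=0,\qquad \sum_iF_iz_i^\top=nI_d .
\end{equation}
\end{pro}
\begin{proof}
An invertible affine map $p_i\mapsto Ap_i+b$ multiplies every $D_T$ by $\det A$. It therefore adds $n\log|\det A|$ to $\Phi$. Differentiating in $b$ and $A$ at $(A,b)=(I_d,0)$ gives $\sum_iF_i=0$ and $\sum_iF_ip_i^\top=nI_d$, and \eqref{eq:virial} follows.
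\end{proof}

\begin{pro}[Centroid Invariance and Exactness]\label{pro:exact}
The law \eqref{eq:law} keeps $p_c$ constant. A configuration in $\Omega$ is a rest point if and only if $z_i=C^*F_i$ for all $i$. Every rest point has $C=C^*$.
\end{pro}
\begin{proof}
The summand in \eqref{eq:law} is antisymmetric in $i,j$, so $\sum_iu_i=0$. By connectivity, $u=0$ if and only if $z_i-C^*F_i$ is independent of $i$. These vectors sum to zero by \eqref{eq:virial}, so in that case they all vanish. Then $C=\frac1nC^*\sum_iF_iz_i^\top=C^*$.
\end{proof}

\begin{remark}\label{rem:polygon}
A neighborhood need not be a representative sample of the swarm. Place a cycle on a regular $n$-gon in the plane. By symmetry, $F_i=\kappa z_i$ for a scalar $\kappa$, and \eqref{eq:virial} gives $F_i=C^{-1}z_i$. Affine maps preserve this relation, because they send $F_i$ to $A^{-\top}F_i$. Hence any affine image with covariance $C^*$ is a rest point. Each view in it has diameter $O(1/n)$, while the formation has diameter of order one.
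\end{remark}

The next property can protect even pairs of agents that do not see each other. Its proof is the usual degree argument for piecewise linear maps; compare \cite{floater}.

\begin{pro}[Collision Avoidance]\label{pro:coll}
Neighbors have distinct positions throughout $\Omega$. Suppose that $d=2$, that $p(0)\in\Omega$, and that $\mathcal G$ contains the edges of a triangulation of the convex hull of $p(0)$ whose vertices are the $n$ agents. Then all agents have distinct positions throughout the connected component of $\Omega$ that contains $p(0)$.
\end{pro}
\begin{proof}
Any two neighbors belong to a common simplex of some $\Sigma_i$, which proves the first claim.

Under the additional hypothesis, $\Sigma_i$ contains all the triangles at $i$. For a boundary vertex $i$, it also contains the triple formed by $i$ and its two boundary neighbors. Follow a path in $\Omega$ from $p(0)$. None of these triples changes orientation. By continuity, the total turning of the boundary and the angle sum at each interior vertex remain $2\pi$. In particular, the boundary remains a strictly convex polygon, and its vertices remain distinct.

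For a point on no edge, the number of triangles that contain it equals the winding number of the boundary, since interior edges cancel. Thus the triangles have disjoint interiors. Suppose that $p_j=p_i$ with $i$ interior and $j\neq i$. A triangle at $j$ is nondegenerate, so $i$ is not one of its vertices. But it overlaps a triangle at $i$, because those cover a neighborhood of $p_i$. This is a contradiction.
\end{proof}

\subsection{Stability analysis}
\begin{lemma}\label{lem:compact}
For all $b,m\in\R$, the set $\{p\in\Omega: p_c=0,\ \|z\|\leq b,\ \Phi\geq m\}$ is compact.
\end{lemma}
\begin{proof}
The set is bounded, so every $|D_T|$ is bounded above on it. All weights in \eqref{eq:Phi} are positive, so $\Phi\geq m$ also bounds every $|D_T|$ away from zero. Hence the set is closed in $\R^{dn}$.
\end{proof}

\begin{theorem}[Global Convergence on $\Omega$]\label{thm:global}
For $C^*\succ0$, the law \eqref{eq:law} solves Problem~\ref{prob}. Under Assumption~\ref{as}, every solution with $p(0)\in\Omega$ stays in a compact subset of $\Omega$ and converges to a rest point with centroid $p_c(0)$ and covariance $C^*$.
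\end{theorem}
\begin{proof}
Translate so that $p_c=0$, and let
\[
H=\frac12\sum_iz_i^\top(C^*)^{-1}z_i-\Phi .
\]
Its gradient is $g_i=(C^*)^{-1}z_i-F_i$, and $\sum_ig_i=0$. The closed loop reads $\dot p_i=-C^*\sum_{j\in\mathcal N_i}(g_i-g_j)$. Therefore
\begin{equation}\label{eq:diss}
\dot H=-\!\!\sum_{\{i,j\}\in\mathcal E}\!\!(g_i-g_j)^\top C^*(g_i-g_j)\leq-\mu\lambda_d^*\|g\|^2 .
\end{equation}
Hadamard's inequality gives $\Phi\leq nd\log(2\|z\|)$. So $H\leq H(0)$ bounds $\|z\|$, and it also implies $\Phi\geq-H(0)$. By Lemma~\ref{lem:compact}, the solution stays in a compact subset of $\Omega$ and exists for all $t\geq0$.

The function $H$ is analytic on $\Omega$. By \eqref{eq:diss} and Lemma~\ref{lem:loj}, $\|g\|$ is integrable, and hence so is $\|\dot p\|$. The solution thus converges to a point of $\Omega$ where $g=0$. Proposition~\ref{pro:exact} completes the proof.
\end{proof}

In the triangulated case of Proposition~\ref{pro:coll}, it follows that all inter-agent distances stay above a positive constant along each solution.

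\section{Dispersion control at the consensus rate}\label{sec:exp}
Theorem~\ref{thm:global} gives no exponential rate, because $H$ need not be convex. A determinant is, however, linear in each coordinate separately. We use this to replace $H$ by a cascade of strongly convex energies, one for each coordinate. The simplices must now be chosen with care, since the motion of the earlier coordinates could otherwise force one of them to collapse.

\subsection{Control law}
Choose the common axes so that $C^*=\diag(\lambda_1^*,\dots,\lambda_d^*)$, and let $q\geq1$ be its rank. Let $x^a\in\R^n$ collect the $a$-th coordinates of the agents. We require $x_i^1\neq x_j^1$ whenever $j\in\mathcal B_{2d}(i)\setminus\{i\}$, and we set
\[
\Phi_1=\sum_i\frac{1}{|\mathcal B_{2d}(i)|-1}\sum_{j\in\mathcal B_{2d}(i)\setminus\{i\}}\log|x_i^1-x_j^1| .
\]
Write $j\triangleleft i$ if $j\in\mathcal B_d(i)$ and $x_j^1<x_i^1$. The \emph{height} $\ell(i)$ is the largest $m\leq d$ for which there is a chain $i_m\triangleleft\dots\triangleleft i_1\triangleleft i$. If $\ell(i)\geq1$, consider the agents of greatest height among those with $j\triangleleft i$. The \emph{parent} $\pi(i)$ is the one with the largest $x^1_j$. It is unique, because the candidates are within distance $2d$ of each other. By construction,
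\begin{equation}\label{eq:height}
\ell(\pi(i))\geq\ell(i)-1 .
\end{equation}

Let $\mathcal V_a=\{j:\ell(j)\geq a\}$. For $j\in\mathcal V_a$, the agents $j,\pi(j),\dots,\pi^a(j)$ exist by \eqref{eq:height}, and they are distinct. Let $D_j^a$ be the determinant whose rows are $(1,x_k^1,\dots,x_k^a)$, with $k$ running over these agents in order.

For $a\leq d$, every ball $\mathcal B_d(i)$ meets $\mathcal V_a$. Indeed, $i$ lies in a connected set of $d+1$ agents. These are pairwise within distance $d$, so the one with the largest first coordinate has height $d$. For $2\leq a\leq q$, we can therefore define
\[
\Phi_a=\sum_i\frac1{|\mathcal V_a\cap\mathcal B_d(i)|}\sum_{j\in\mathcal V_a\cap\mathcal B_d(i)}\log|D_j^a| .
\]
The total weight is again $n$, and every $j\in\mathcal V_a$ has positive weight. The control law is
\begin{equation}\label{eq:cascade}
\dot x^a=\begin{cases}-L\big(x^a-\lambda_a^*\nabla_{x^a}\Phi_a\big), & a\leq q,\\ -Lx^a, & a>q.\end{cases}
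\end{equation}
A configuration is admissible if no argument of a logarithm in $\Phi_1,\dots,\Phi_q$ vanishes. Such configurations form an open set whose complement lies in finitely many algebraic hypersurfaces.

Heights and parents are computed from the current view and are not stored. The height of $j$ is determined within $d^2$ hops of $j$, and its parent within $d^2+d$ hops. Hence $D_j^a$ and its weight are determined within $2d^2$ hops. The determinants that involve agent $i$ have $j\in\mathcal B_{d^2}(i)$. The gradient of $\Phi_1$ needs $4d\leq3d^2$ hops. So \eqref{eq:cascade} is a memoryless law of radius $3d^2+1$.

\subsection{Stability analysis}
\begin{theorem}[Almost Global Exponential Convergence]\label{thm:exp}
For every nonzero $C^*\succeq0$, the law \eqref{eq:cascade} solves Problem~\ref{prob}. Under Assumption~\ref{as}, every admissible initial configuration has a limit $p^\infty$ with centroid $p_c(0)$ and covariance $C^*$, and
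\[
\|p(t)-p^\infty\|=O(e^{-\nu t})\quad\text{for every }\nu<\mu .
\]
The implied constant may depend on $\nu$, $\mathcal G$, $C^*$ and $p(0)$. The limit is locally exponentially stable among configurations with the same centroid.
\end{theorem}
\begin{proof}
The mean of each $x^a$ is constant, and we take it to be zero. Heights, parents and weights depend only on the signs of the differences in $\Phi_1$. Freeze these data at their initial values. Let $U_a$ be the open set of $(x^1,\dots,x^a)$ on which all the differences and determinants in $\Phi_1,\dots,\Phi_a$ have their initial signs. The first $a$ equations of \eqref{eq:cascade} form an autonomous analytic system on $U_a$.

We show by induction on $a\leq q$ that the solution of this system exists for all $t\geq0$ and converges to a point of $U_a$ at the stated rate. Write $x=x^a$ and $\lambda=\lambda_a^*$. After absorbing the signs,
\[
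\Phi_a=\sum_kw_k\log\,(A(t)x)_k,\qquad w_k>0,\quad\sum_kw_k=n,
\]
where the matrix $A(t)$ is polynomial in $x^1(t),\dots,x^{a-1}(t)$. A determinant with two equal columns vanishes, so
\begin{equation}\label{eq:null}
A\one=0,\qquad Ax^b=0\quad(b<a).
\end{equation}

\emph{Step 1: the matrix $A$.} For $a=1$ it is constant. Let $a\geq2$. By induction, $A(t)$ tends to a limit $A_\infty$, and $\|\dot A\|$ decays exponentially. The rows of $A$ are indexed by $j\in\mathcal V_a$. Row $j$ is supported on $j$ and its ancestors, and its entry in column $j$ is $\pm D^{a-1}_{\pi(j)}$. This entry is nonzero on $U_{a-1}$, by \eqref{eq:height}. If the agents are ordered by $x^1(0)$, the columns indexed by $\mathcal V_a$ thus form an invertible triangular matrix, at all times and in the limit. By compactness there is $c_0$ with
\begin{equation}\label{eq:inj}
\|y\|\leq c_0\|A(t)^\top y\|\quad\text{for all $y$ and all $t\geq0$.}
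\end{equation}

\emph{Step 2: boundedness.} Put $y_k=w_k/(Ax)_k$ and
\[
H_a=\tfrac12\|x\|^2-\lambda\Phi_a,\qquad g=\nabla_xH_a=x-\lambda A^\top y .
\]
Then $\dot x=-Lg$ and $g\perp\one$. For $a\geq2$, \eqref{eq:inj} gives $\lambda\|y\|\leq c_0(\|g\|+\|x\|)$. For $a=1$ we have $\dot A=0$. In both cases, Young's inequality and the boundedness of $\dot A$ yield
\begin{equation}\label{eq:Ha}
\begin{aligned}
\dot H_a&=-g^\top Lg-\lambda y^\top\dot Ax\\
&\leq-\tfrac\mu2\|g\|^2+c_1\|\dot A\|\,\|x\|^2 .
\end{aligned}
\end{equation}
Since $A$ is bounded, $H_a\geq\frac14\|x\|^2-c_2$. Since $\|\dot A\|$ is integrable, Gr\"onwall's inequality now bounds $H_a$ uniformly in time. So $x$ is bounded. As in Lemma~\ref{lem:compact}, every $(Ax)_k$ is then bounded away from zero. The solution therefore exists for all $t\geq0$ and stays in a compact subset of $U_a$.

\emph{Step 3: convergence.} Integrating \eqref{eq:Ha} shows that $\|g\|^2$ is integrable. Its derivative is bounded, so $g\to0$ by Barbalat's lemma. Every limit point of $x(t)$ is thus a critical point of
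\[
\tfrac12\|x\|^2-\lambda\sum_kw_k\log\,(A_\infty x)_k
\]
on the convex cone $\{A_\infty x>0\}$. This function is strictly convex, so $x(t)$ converges.

\emph{Step 4: rate.} Restrict the first $a$ equations to vectors of zero mean. Their Jacobian at the limit is block triangular. The diagonal block of each stage has the form $-LW$, where
\[
W=I_n+\lambda A^\top\diag\big(w_k/(Ax)_k^2\big)A\succeq I_n
\]
is built from the data of that stage and preserves $\one^\perp$. On $\one^\perp$, the matrix $LW$ is similar to $L^{1/2}WL^{1/2}\succeq\mu I$. All eigenvalues of the Jacobian are therefore real and at most $-\mu$. This gives local exponential stability and the stated rate, and it closes the induction.

For $a>q$, the vector $x^a$ tends to zero at rate $\mu$. For $a\leq q$, the limit satisfies $x^a=\lambda_a^*A^\top y$. Hence
\[
\langle x^a,x^a\rangle=\lambda_a^*\sum_kw_k=n\lambda_a^*,
\]
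and $\langle x^a,x^b\rangle=\lambda_a^*y^\top Ax^b=0$ for $b<a$, by \eqref{eq:null}. Thus $C=C^*$.
\end{proof}

Because there is no internal state, a change in the team leaves nothing to reinitialize.

\begin{coro}[Resilience]
Suppose that agents and edges are added or removed at finitely many times, according to a schedule fixed in advance. Suppose that each successive graph satisfies Assumption~\ref{as}, and that the initial and entry positions have a joint density. Then, with probability one, the laws of Theorems~\ref{thm:global} and~\ref{thm:exp} remain defined and $C(t)\to C^*$.
\end{coro}
\begin{proof}
Between changes, the flow maps the admissible set diffeomorphically onto an open set, so it preserves the existence of a joint density. Deleting coordinates does so too. The configuration is therefore almost surely admissible after each change, and the theorems apply after the last one.
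\end{proof}

\section{Dispersion control without a common frame}\label{sec:free}
For isotropic targets, Theorem~\ref{thm:global} already needs no common frame. For other targets, the agents must also agree on principal axes. We let the geometry of the swarm carry this information.

\subsection{Reading the covariance from a neighborhood}
With $\Phi$ and $F$ as in \eqref{eq:Phi}, define on $\Omega$
\[
\Psi=\frac n2\log\det C-\Phi,\qquad \eta_i=\nabla_{p_i}\Psi=C^{-1}z_i-F_i .
\]
We call $p$ \emph{self-describing} if $\eta=0$. The polygons of Remark~\ref{rem:polygon} are examples. Let $\mathcal A(p)\subset\R^n$ be the $(d+1)$-dimensional space spanned by $\one$ and the columns of $z$. By \eqref{eq:virial}, the columns of $\eta$ are orthogonal to $\mathcal A(p)$.

Let $\mathcal W_i$ be the union of the patches of $i$ and of its neighbors. Agent $i$ solves the least-squares problem
\[
\min_{b\in\R^d,\,K\in\R^{d\times d}}\ \sum_{j\in\mathcal W_i}\|F_j-b-K(p_j-p_i)\|^2 .
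\]
On $\Omega$ the solution $(b_i,K_i)$ is unique and analytic in $p$. Denote its residuals by $\rho_{ij}=F_j-b_i-K_i(p_j-p_i)$, and set
\[
s_j=\sum_{i:\,j\in\mathcal W_i}\rho_{ij}.
\]
At a self-describing configuration every fit is exact. Each agent then obtains the covariance and its own barycentric position as
\begin{equation}\label{eq:read}
C=K_i^{-1},\qquad z_i=K_i^{-1}F_i .
\end{equation}

\begin{lemma}\label{lem:fit}
The columns of $s$ are orthogonal to $\mathcal A(p)$. For $\Psi_0\in\R$ and $0<\alpha\leq\beta$, the set
\[
\mathcal D=\{p\in\Omega:\ \Psi\leq\Psi_0,\ \alpha I_d\preceq C\preceq\beta I_d\}
\]
is compact up to translation. There are $c_0,c_1>0$ such that, on $\mathcal D$ and for all $i$,
\[
\langle\eta,s\rangle\leq-c_0\|\eta\|^2,\qquad \|s\|+\|K_i-C^{-1}\|\leq c_1\|\eta\| .
\]
\end{lemma}
\begin{proof}
Compactness follows from Lemma~\ref{lem:compact}. Let $Q_i$ be the orthogonal projector of $\R^n$ onto the vectors that are supported on $\mathcal W_i$ and orthogonal to $\mathcal A(p)$. Then $s=QF$, where $Q=\sum_iQ_i\succeq0$. This proves the first claim.

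If $Qy=0$, then $y$ is an affine function of position on every $\mathcal W_i$. For neighbors $i,j$, the two affine functions agree on $\mathcal P_i$. This patch affinely spans $\R^d$, so they coincide. By connectivity, $\ker Q=\mathcal A(p)$.

The matrix $Q$ is thus continuous and of constant rank, so its least positive eigenvalue is at least some $c_0>0$ on $\mathcal D$. (If $n=d+1$, then $\eta=s=0$ and any $c_0$ will do.) The columns of $F+\eta$ lie in $\mathcal A(p)$, whence $s=-Q\eta$. This gives both estimates on $s$. Finally, the fit is linear in the data, with bounded coefficients on $\mathcal D$, and the data $F_j+\eta_j=C^{-1}z_j$ have slope $C^{-1}$. This gives the estimate on $K_i$.
\end{proof}

\begin{pro}[Covariance Invariance]\label{pro:self}
Under $u_i=s_i$, every solution that starts in $\Omega$ keeps $p_c$ and $C$ constant and converges to a self-describing configuration.
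\end{pro}
\begin{proof}
By Lemma~\ref{lem:fit}, $\sum_is_i=0$ and $\sum_is_iz_i^\top=0$, so $p_c$ and $C$ are constant. Also $\dot\Psi=\langle\eta,s\rangle\leq0$, so the solution stays in some set $\mathcal D$. By Lemmas~\ref{lem:fit} and~\ref{lem:loj}, $\|\eta\|$ and $\|\dot p\|$ are integrable. The solution converges, and $\eta=0$ at its limit.
\end{proof}

In the limit, \eqref{eq:read} gives every agent the two quantities that the estimators of \cite{chen} are built to supply.

\subsection{Control law and stability analysis}
We now add a scaling along the principal axes, in the manner of the centralized law of \cite{chen}. Let $C^*\succ0$ and $\mathcal J=\{a<d:\lambda_a^*>\lambda_{a+1}^*\}$. For a symmetric matrix $S$ with eigenvalues $\kappa_1\leq\dots\leq\kappa_d$ and orthonormal eigenvectors $\xi_a$, define
\begin{align*}
\gamma(S)&=\min\big(\{1\}\cup\{\kappa_{a+1}-\kappa_a:a\in\mathcal J\}\big),\\
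M(S)&=\gamma(S)\sum_{a=1}^d\Big(\kappa_a-\frac1{\lambda_a^*}\Big)\xi_a\xi_a^\top .
\end{align*}
The map $M$ is well defined and locally Lipschitz. To see this, note that it is a fixed linear combination of $\gamma S$, $\gamma I_d$ and the matrices $\gamma\Pi_a$ with $a\in\mathcal J$, where $\Pi_a=\sum_{b\leq a}\xi_b\xi_b^\top$. The projector $\Pi_a$ is unique when $\gamma>0$, and $\gamma$ is Lipschitz. The Davis--Kahan theorem, in the form of \cite[Theorem~2]{yu}, gives
\[
\big(\kappa_{a+1}(S)-\kappa_a(S)\big)\|\Pi_a(S)-\Pi_a(S')\|\leq2\sqrt2\,\|S-S'\| .
\]
Hence $\gamma\Pi_a$ is Lipschitz as well.

For a gain $\varepsilon>0$, the control law is
\begin{equation}\label{eq:free}
u_i=s_i+\varepsilon\,M\big(\tfrac12(K_i+K_i^\top)\big)F_i .
\end{equation}
It is memoryless, with radius $2d+2(d+1)=4d+2$. It is frame-free, because an orthogonal $R$ sends $F_i$, $s_i$, $K_i$ to $RF_i$, $Rs_i$, $RK_iR^\top$.

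Let $\Omega^*$ be the set of $p\in\Omega$ with $\lambda_a>\lambda_{a+1}$ for all $a\in\mathcal J$. It is open and its complement is null.

\begin{theorem}[Semi-Global Frame-Free Convergence]\label{thm:free}
Let Assumption~\ref{as} hold, let $C^*\succ0$, and let $\mathcal K\subset\Omega^*$ be compact. There is $\varepsilon^*>0$, depending on $\mathcal G$, $C^*$ and $\mathcal K$, such that for $0<\varepsilon\leq\varepsilon^*$ every solution of \eqref{eq:free} that starts in $\mathcal K$ converges to a self-describing configuration with $C\sim C^*$.
\end{theorem}
\begin{proof}
Choose $\alpha,\beta>0$ so that $[2\alpha,\beta-\alpha]$ contains the eigenvalues of $C^*$ and those of $C$ for all $p\in\mathcal K$. Choose $\Psi_0>\max_{\mathcal K}\Psi$, and let $\mathcal D$ be as in Lemma~\ref{lem:fit}. The constants below depend neither on $\varepsilon$ nor on the starting point in $\mathcal K$.

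Since $M$ is locally Lipschitz, Lemma~\ref{lem:fit} shows that on $\mathcal D$
\begin{equation}\label{eq:split}
\dot p_i=s_i+\varepsilon M(C^{-1})C^{-1}z_i+\varepsilon\zeta_i,\quad\|\zeta\|\leq c_2\|\eta\| .
\end{equation}
The middle term is linear in $z_i$, so it is orthogonal to $\eta$. For $\varepsilon c_2\leq c_0/2$, we obtain $\dot\Psi\leq-\frac{c_0}2\|\eta\|^2$. Let $T\leq\infty$ be the exit time from $\mathcal D$. Lemma~\ref{lem:loj}, applied to the centered solution, gives
\begin{equation}\label{eq:L1}
\int_0^T\|\eta\|\,dt\leq c_3 .
\end{equation}

The term $s$ does not change $C$. Hence \eqref{eq:split} yields
\[
\dot C=2\varepsilon M(C^{-1})+O(\varepsilon\|\eta\|).
\]
Write $\gamma=\gamma(C^{-1})$. The eigenvalues of $C+\tau M(C^{-1})$ are $\lambda_a+\tau\gamma(1/\lambda_a-1/\lambda_a^*)$, and they remain in nonincreasing order for small $\tau>0$. The functions $\lambda_a(t)$ are Lipschitz. By Weyl's inequality and \eqref{eq:L1}, for almost every $t<T$,
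\begin{equation}\label{eq:eig}
\dot\lambda_a=2\varepsilon\gamma\Big(\frac1{\lambda_a}-\frac1{\lambda_a^*}\Big)+\delta_a,\quad\int_0^T|\delta_a|\,dt\leq c_4\varepsilon .
\end{equation}
The first term moves $\lambda_a$ toward $\lambda_a^*$. So $\lambda_a$ stays within $c_4\varepsilon$ of the interval $[2\alpha,\beta-\alpha]$. If $c_4\varepsilon<\alpha$, all the inequalities that define $\mathcal D$ hold with a fixed margin. Therefore $T=\infty$.

Next we bound $\gamma$ from below. For $a\in\mathcal J$, let $\omega=\lambda_a-\lambda_{a+1}$ and $\Delta=1/\lambda_{a+1}^*-1/\lambda_a^*>0$. By \eqref{eq:eig},
\[
\dot\omega=2\varepsilon\gamma\Big(\Delta-\frac{\omega}{\lambda_a\lambda_{a+1}}\Big)+\delta_a-\delta_{a+1}.
\]
The first term is nonnegative whenever $\omega\leq\alpha^2\Delta$. Hence
\[
\omega(t)\geq\min\{\omega(0),\alpha^2\Delta\}-2c_4\varepsilon .
\]
The initial gap $\omega(0)$ has a positive minimum on $\mathcal K$. For small $\varepsilon$, the gaps $\omega$ therefore have a uniform positive lower bound. So does $\gamma$, since the corresponding gaps of $C^{-1}$ are at least $\omega/\beta^2$.

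Now \eqref{eq:eig} gives $\frac d{dt}|e_a|\leq-c_5\varepsilon|e_a|+|\delta_a|$ almost everywhere, with $c_5>0$. Thus $|e_a|$ is integrable. By \eqref{eq:split}, $\|\dot p\|$ is at most a constant times $\|\eta\|+\sum_a|e_a|$, so $p(t)$ converges in $\mathcal D$. The functions $\eta$ and $e_a$ converge and are integrable, so their limits are zero.
\end{proof}

\section{Limits of locality}\label{sec:lower}
Our laws replace memory by a view of several hops. We finish by showing that symmetric laws cannot avoid this.

\begin{theorem}[Lower Bounds on the Radius]\label{thm:lower}
Let $C^*\succ0$, and suppose that a memoryless law of radius $r$ solves Problem~\ref{prob}.
\begin{enumerate}
\item[(i)] If the law is odd, then $r\geq2$.
\item[(ii)] If the law is frame-free and $C^*$ is isotropic, then $r\geq d/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Every path with at least $d+1$ agents has a rest point, and every rest point on it satisfies $C\sim C^*$. Let $p_1,\dots,p_n$ be a rest point on a long path.

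(i) Suppose that $r=1$, and put $\tau=\tr C^*$. For $d\leq k\leq n-d$, let $m_k=(p_k+p_{k+1})/2$ and consider the path configuration
\[
p_1,\dots,p_k,\ 2m_k-p_k,\dots,2m_k-p_1 .
\]
Since $2m_k-p_k=p_{k+1}$, the first $k$ agents have their former views. The others have the negatives of those views. This is therefore a rest point, and its centroid is $m_k$. Hence
\begin{equation}\label{eq:half}
\sum_{i\leq k}\|p_i-m_k\|^2=k\tau .
\end{equation}
Reflecting the other half gives $\sum_{i>k}\|p_i-m_k\|^2=(n-k)\tau$. The two sums add up to $n\tau=\sum_i\|p_i-p_c\|^2$, which forces $m_k=p_c$. Thus $z_{k+1}=-z_k$.

Subtracting consecutive instances of \eqref{eq:half} now gives $\|z_k\|^2=\tau$ for $d<k\leq n-d$. These $n-2d$ agents lie on one line through $p_c$, so $\lambda_1^*=\lambda_1\geq(1-2d/n)\tau$. For large $n$, this contradicts $\lambda_1^*<\tau$.

(ii) Suppose that $2r<d$. For $k>2r$, let $E_k$ be the affine hull of $p_{k-2r},\dots,p_{k-1}$. Its codimension is at least two. The configuration affinely spans $\R^d$, so there is a largest $k$ with $p_k\notin E_k$. All later points lie in the affine hull of $E_k$ and $p_k$. Thus $p_j=a_j+t_jv_0$ for $j\geq k$, where $a_j\in E_k$, $v_0$ is a unit normal to $E_k$, and $t_k\neq0$. For $j<k$, put $a_j=p_j$ and $t_j=0$.

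For any unit normal $v$ to $E_k$, consider the configuration $(a_j+t_jv)_j$. It arises by applying an isometry that fixes $E_k$ pointwise to the agents $j\geq k$. A view that contains one of these agents contains no agent before $k-2r$. Each view is therefore unchanged or orthogonally transformed, and the new configuration is a rest point. Since $C^*$ is isotropic, its covariance equals $C^*$. This reads
\[
C^*=C_0+bv^\top+vb^\top+\sigma^2vv^\top ,
\]
where $C_0$ and $b$ do not depend on $v$, and $\sigma^2>0$ is the variance of the $t_j$. Averaging over $\pm v$ shows that $vv^\top$ is the same for all unit normals. This is impossible in codimension at least two.
\end{proof}

By (ii) and Theorem~\ref{thm:global}, the optimal radius of a frame-free law for an isotropic target grows linearly with $d$.

\section{Conclusions}
Anonymous agents can give a swarm an exact covariance on any connected graph with at least $d+1$ vertices, without estimators and without knowing the size of the team. With aligned frames, convergence is almost global and can be made exponential at the consensus rate. Without them, the swarm can encode its covariance in its local geometry and regulate a positive definite spectrum semi-globally.

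The approach has costs. The laws need current information from several hops, their speeds are unbounded near the excluded configurations, and they rearrange the agents, whereas the centralized law of \cite{chen} moves them affinely. We have not treated delays, noise or graphs that depend on the positions. We also leave open whether a frame-free law can reach anisotropic targets with a gain that is independent of the graph, and whether higher moments admit similar laws.

\end{document}
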